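# Minimax Dynamic Regret under Functional Variation for Hölder Smooth Convex Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional variation is a standard measure of how much the costs change in online convex optimization. When the decision maker observes one gradient per round, the optimal dynamic regret under this measure is known for a constant noise level. It has not been determined for exact or weakly noisy gradients, where the smoothness of the costs matters. In this letter, we determine it in high dimension as a joint function of the variation, the noise level, the Hölder smoothness, and the strong convexity. We first give a mirror descent algorithm that knows none of these quantities and learns the moves between consecutive decisions. We then prove a lower bound for all randomized algorithms on Euclidean balls. The two bounds agree up to an absolute constant factor and an additive term of order $(\log\log T)^2$.

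## I. Introduction

In online convex optimization, a decision maker selects points $x_1,\dots,x_T$ from a convex set $\mathcal X$ and pays $f_t(x_t)$ in round $t$, where the convex function $f_t$ is unknown when $x_t$ is selected [1]. With $x_t^*$ denoting a minimizer of $f_t$ on $\mathcal X$, the dynamic regret is

$$\mathrm{Reg}_T^{\mathrm d}=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

A bound on this quantity applies to every comparator sequence. Sublinear bounds require a limit on how much the costs change. Besbes, Gur, and Zeevi [2] expressed this limit through the functional variation

$$V_T=\sum_{t=2}^T\sup_x|f_t(x)-f_{t-1}(x)|. \tag{1}$$

If the whole function is revealed after each round, playing the last minimizer gives regret $O(1+V_T)$ [3], [4]. If only a gradient at $x_t$ with constant noise is revealed, the optimal orders for $V_T\ge1$ are $T^{2/3}V_T^{1/3}$ for convex costs and $\sqrt{TV_T}$ for strongly convex costs [2]. Both are attainable up to logarithms without knowing $V_T$ [5].

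Exact gradients lie between these two cases. The comparison in [6, Table 1] lists no better bound in terms of $V_T$ for this feedback. For smooth costs, $O(\sqrt{T(1+V_T)})$ was later obtained in [7]. With strong convexity added, $O(1+V_T)$ is attainable using several gradients per round [8]. Acceleration with a drifting minimizer was studied in [9], using repeated queries to an old cost function.

The closest work is by Kamijima, Marumo, and Takeda [10]. They consider smooth convex costs with exact gradients, a known smoothness constant, and a change of at most $\bar v$ in every round. Their accelerated method has asymptotic error $O(\bar v^{2/3})$ per round without knowing $\bar v$. This corresponds to regret $T^{1/3}V_T^{2/3}$ when the variation is spread evenly. Their lower bound concerns only the unaccelerated proximal gradient method. These works leave open whether the accelerated rate is optimal, and what replaces it under noise, weaker smoothness, or strong convexity.

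Our proof shares a telescoping step with the analysis of online mirror descent by Eshraghi and Liang [11]. They choose a regularization function whose Bregman terms cancel the curvature of the costs. The differences of costs at consecutive decisions that remain then telescope, up to $V_T$. We apply this telescoping to a learner whose action is the move $x_t-x_{t-1}$ and whose loss is $\langle\nabla f_t(x_t),x_t-x_{t-1}\rangle$. By telescoping, its total loss is at least $-O(1+V_T)$. If the decisions had large regret, moves toward the minimizers would have a much more negative loss. Learning the moves well therefore forces the decisions to track the minimizers.

We obtain two results. First, one algorithm attains a closed-form regret bound for all variation budgets, noise levels, Hölder classes, and strong convexity constants simultaneously. Second, no randomized algorithm improves the order of this bound in high dimension, even if it knows all the parameters. In particular, the order $T^{1/3}V_T^{2/3}$ is optimal for smooth costs with exact gradients, and it is attainable for uneven variation and unknown smoothness.

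Several of our tools come from earlier work. Online learning of increments appears in [12]. Offline acceleration by averaging and optimism is developed in [13]–[16]. We use optimistic mirror descent [17], the weighted entropy with a correction term from [18], and the absorption of a second-order term by curvature from [19]. Treating a Hölder function as inexactly smooth follows [20]. Our hard instance for exact gradients is related to the smoothed maxima of [21] and the random instances of [22].

## II. Dynamic Regret with One Gradient per Round

Let $\mathcal X\subset\mathbb R^d$ be convex and compact. Let $\mathcal B$ be the smallest Euclidean ball containing it. We place the origin at the center of $\mathcal B$ and denote its diameter by $D>0$. **The supremum in (1) is taken over $\mathcal B$.** This is the definition of [2] when $\mathcal X$ is a ball, and Remark 2 discusses other sets.

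The costs are fixed in advance and are convex on $2\mathcal B$. We write $\nabla f$ for a fixed choice of subgradient, $\|\cdot\|$ for the Euclidean norm, and

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$$

for the Bregman divergence. After playing $x_t$, the decision maker observes only a vector $g_t$.

*Assumption 1.* Each $f_t$ is $G$-Lipschitz on $\mathcal X$, and $\|g_t\|\le G$. Given the past and $x_t$, the noise $\xi_t=g_t-\nabla f_t(x_t)$ has mean zero and satisfies $\mathbb E\|\xi_t\|^2\le\sigma^2$.

*Definition 1.* For $\beta>0$ and $\nu\in[0,1]$, a convex function $f$ is $(\beta,\nu)$-smooth if

$$D_f(y,x)\le\tfrac\beta2\|y-x\|^{1+\nu},\qquad \forall x,y\in2\mathcal B.$$

The case $\nu=1$ is ordinary smoothness. The case $\nu=0$ includes all Lipschitz convex functions.

*Assumption 2.* Each $f_t$ is $(\beta,\nu)$-smooth, and $f_t-\frac\lambda2\|\cdot\|^2$ is convex on $\mathcal X$, where $\lambda\ge0$.

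For a variation budget $V>0$, define

$$L=\beta^{\frac2{1+\nu}}\Big(\frac TV\Big)^{\frac{1-\nu}{1+\nu}}+\frac{\sigma^2T}{V},\qquad K=\min\bigg\{\Big(\frac{LD^2T}{V}\Big)^{1/3},\ \sqrt{\frac L\lambda}\bigg\}, \tag{2}$$

where the second entry is infinite if $\lambda=0$. The number $L$ is an effective smoothness constant at accuracy $V/T$. We will show that the optimal regret has order $(1+K)V$.

### A. Mirror Descent over Moves

Let $J=\lceil\log_2T\rceil+5$. The algorithm keeps one expert $i$ for each pair

$$\tau_i\in\{2^{-3},\dots,2^{-J}\},\qquad \mu_i\in\{2^{-j}G/D:\ j=0,\dots,J\}.$$

There are $N\le J^2$ experts. On the probability simplex $\mathcal P$ over the experts, we use the regularization function

$$r(p)=\sum_iA_i\,p_i\ln p_i,\qquad A_i=4GD\sqrt{\tau_i}.$$

Let $\Pi$ denote projection onto $\mathcal X$. Take any $x_0\in\mathcal X$, set $g_0=0$ and $\hat z_{1,i}=x_0$, and let $\hat p_1$ be uniform. Round $t$ has three steps.

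1. Each expert proposes a move $\delta_{t,i}$:
$$c_{t,i}=(1-\tau_i)\hat z_{t,i}+\tau_ix_{t-1},\qquad z_{t,i}=\Pi\Big(c_{t,i}-\frac{\tau_i}{2\mu_i}g_{t-1}\Big),\qquad \delta_{t,i}=\tau_i(z_{t,i}-x_{t-1}).$$

2. The decision maker combines the moves and plays $x_t$:
$$p_t=\underset{p\in\mathcal P}{\arg\min}\Big\{\sum_ip_i\langle g_{t-1},\delta_{t,i}\rangle+D_r(p,\hat p_t)\Big\},\qquad x_t=x_{t-1}+\sum_ip_{t,i}\delta_{t,i}.$$

3. It observes $g_t$, sets $\varepsilon_{t,i}=\langle g_t-g_{t-1},\delta_{t,i}\rangle$, and updates
$$\hat z_{t+1,i}=\Pi\Big(c_{t,i}-\frac{\tau_i}{2\mu_i}g_t\Big),$$
$$\hat p_{t+1}=\underset{p\in\mathcal P}{\arg\min}\Big\{\sum_ip_i\Big(\langle g_t,\delta_{t,i}\rangle+\frac{\varepsilon_{t,i}^2}{A_i}\Big)+D_r(p,\hat p_t)\Big\}.$$

The decision $x_t$ is a convex combination of feasible points, so it is feasible. Each round needs $2N$ projections and two scalar equations to normalize the weights. The only inputs are $\mathcal X$, $G$, and $T$.

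**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $V\ge\max\{V_T,GD\}$, with $K$ as in (2), the algorithm satisfies*

$$\mathbb E\,\mathrm{Reg}_T^{\mathrm d}\le800\,(1+K)V+8GD\ln^2N .$$

Appendix B contains the proof. We have not optimized the constants.

*Remark 1.* The algorithm does not depend on $(\beta,\nu,\lambda,\sigma,V)$. The bound therefore holds for the most favorable parameters that the problem satisfies. Its last term is $O(GD(\log\log T)^2)$.

*Remark 2.* Suppose $\mathcal X$ contains a ball of diameter $\chi D$, and the supremum in (1) is taken only over $\mathcal X$. Then Theorem 1 holds with $\beta/\chi$ and $V_T/\chi$ in place of $\beta$ and $V_T$. The one change to the proof is described after Lemma 6.

### B. A Matching Lower Bound

We now allow arbitrary randomized algorithms that know all the parameters.

*Assumption 3.* The feasible set is $\mathcal X=\mathcal B$, the dimension satisfies $d\ge K$, and

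$$6\lambda D\le\beta D^\nu\le G,\qquad 2\sigma\le G,\qquad GD\le V\le GDT.$$

The first two conditions make the curvature, the noise, and the gradient bound compatible. The third is the normalization $1\le V\le T$ of [2], with units restored.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Under Assumption 3, every algorithm has an instance that satisfies Assumptions 1 and 2, has $V_T\le V$, and gives*

$$\mathbb E\,\mathrm{Reg}_T^{\mathrm d}\ge c\,(1+K)V.$$

Appendix C contains the proof. The two theorems together give our main conclusion.

**Corollary 3.** *Under Assumption 3, the minimax expected dynamic regret over instances with $V_T\le V$ is*

$$\Theta\Big(V+\min\Big\{(LD^2T)^{1/3}V^{2/3},\ \sqrt{L/\lambda}\;V\Big\}\Big),$$

*up to an additive $O(GD(\log\log T)^2)$. All hidden constants are absolute.*

## III. Examples

The table evaluates Corollary 3, omitting the additive terms. In the strongly convex rows, the rate is the smaller of the entry and the corresponding convex rate.

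| Costs | Gradients | Minimax dynamic regret |
|---|---|---|
| Smooth, convex | Exact | $(\beta D^2T)^{1/3}V^{2/3}$ |
| Smooth, convex | Noisy | $(\beta D^2T)^{1/3}V^{2/3}+(\sigma DT)^{2/3}V^{1/3}$ |
| Hölder, convex | Exact | $(\beta D^{1+\nu}T)^{\frac2{3+3\nu}}V^{\frac{1+3\nu}{3+3\nu}}$ |
| Smooth, strongly convex | Noisy or exact | $\sqrt{\beta/\lambda}\,V+\sigma\sqrt{TV/\lambda}$ |
| Hölder, strongly convex | Exact | $\lambda^{-1/2}\beta^{\frac1{1+\nu}}T^{\frac{1-\nu}{2+2\nu}}V^{\frac{1+3\nu}{2+2\nu}}$ |

For smooth costs, $L=\beta+\sigma^2T/V$. Noise thus leaves the order of the regret unchanged while $\sigma^2\le\beta V/T$. Above this threshold, we recover the exponents of [2].

For nonsmooth costs, $L=(\beta^2+\sigma^2)T/V$. Hence the orders $T^{2/3}V^{1/3}$ and $\sqrt{TV}$, which [2] derived from noise, remain optimal in high dimension with exact subgradients.

## IV. Conclusion

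We have determined the minimax dynamic regret under functional variation with one gradient per round on high-dimensional balls. Smoothness and noise enter through the single quantity $L$, and mirror descent over moves attains the optimal order without estimating it. Our guarantees are cumulative, whereas those of [10] hold in each round. We have not determined the rate in low dimension, or whether the factor $1/\chi$ in Remark 2 is needed.

## Appendix

### A. Helper Lemmas

The first lemma is the basic inequality of optimistic mirror descent [17].

**Lemma 4.** *Let $y$ and $y'$ minimize $\langle a,\cdot\rangle+D_h(\cdot,c)$ and $\langle a',\cdot\rangle+D_h(\cdot,c)$ over a convex set, where $h$ is convex and differentiable at $c,y,y'$. For every $u$ in the set,*

$$\langle a',y-u\rangle\le D_h(u,c)-D_h(u,y')-D_h(y,c)+\langle a'-a,y-y'\rangle-D_h(y',y).$$

*Proof.* The optimality conditions give

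$$\langle a',y'-u\rangle\le D_h(u,c)-D_h(u,y')-D_h(y',c),$$
$$\langle a,y-y'\rangle\le D_h(y',c)-D_h(y',y)-D_h(y,c).$$

Sum them and add $\langle a'-a,y-y'\rangle$ to both sides. ∎

The next lemma adapts the argument of [18]. We write $\mathbf e_i$ for the $i$th standard basis vector.

**Lemma 5.** *For every round $t$ and expert $i$,*

$$\langle g_t,x_t-x_{t-1}\rangle\le\langle g_t,\delta_{t,i}\rangle+\frac{\varepsilon_{t,i}^2}{A_i}+D_r(\mathbf e_i,\hat p_t)-D_r(\mathbf e_i,\hat p_{t+1}).$$

*Proof.* The entropy keeps all weights positive. Apply Lemma 4 to $p_t$ and $\hat p_{t+1}$ with $u=\mathbf e_i$. Here $a'-a$ has entries $b_j=\varepsilon_{t,j}+\varepsilon_{t,j}^2/A_j$. Maximizing the last two terms of Lemma 4 over all nonnegative $y'$ bounds them by

$$\sum_jp_{t,j}\big(b_j+A_j(\exp(-b_j/A_j)-1)\big)\le\sum_jp_{t,j}\frac{\varepsilon_{t,j}^2}{A_j}.$$

This step uses $|\varepsilon_{t,j}|\le2G\tau_jD\le A_j/2$ and $\exp(-s-s^2)\le1-s$ for $|s|\le1/2$. The same sum appears in

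$$\langle a',p_t\rangle=\langle g_t,x_t-x_{t-1}\rangle+\sum_jp_{t,j}\frac{\varepsilon_{t,j}^2}{A_j},$$

so it cancels. Dropping $-D_r(p_t,\hat p_t)$ gives the claim. ∎

**Lemma 6.** *Let $f$ and $\tilde f$ be convex and $(\beta,\nu)$-smooth, with $|\tilde f-f|\le v$ on $\mathcal B$. For $x,\tilde x\in\mathcal X$ and $0\le s\le D/2$,*

$$s\|\nabla\tilde f(\tilde x)-\nabla f(x)\|\le D_{\tilde f}(x,\tilde x)+v+\tfrac52\beta s^{1+\nu}.$$

*Proof.* Let $e$ be a unit vector and $y=x+se\in2\mathcal B$. By the definition of the divergence,

$$s\langle\nabla\tilde f(\tilde x)-\nabla\tilde f(x),e\rangle=D_{\tilde f}(x,\tilde x)+D_{\tilde f}(y,x)-D_{\tilde f}(y,\tilde x)\le D_{\tilde f}(x,\tilde x)+\tfrac\beta2s^{1+\nu}.$$

Next let $h=\tilde f-f$, $\nabla h=\nabla\tilde f-\nabla f$, and $y_\pm=(1-2s/D)x\pm se$. These points lie in $\mathcal B$ within distance $2s$ of $x$, so $|D_h(y_\pm,x)|\le2\beta s^{1+\nu}$. Therefore

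$$2s\langle\nabla h(x),e\rangle=h(y_+)-h(y_-)-D_h(y_+,x)+D_h(y_-,x)\le2v+4\beta s^{1+\nu}.$$

Add half of this inequality to the first and maximize over $e$. ∎

For Remark 2, let $o$ be the center of the inner ball and use $y_\pm=(1-2s/D)x+(2s/D)o\pm\chi se$. These points lie in $\mathcal X$ within distance $2s$ of $x$. The lemma follows with $v/\chi$ and $\beta/\chi$ in place of $v$ and $\beta$. Every other use of the variation in Appendix B involves only points of $\mathcal X$.

The last lemma describes the hard function for exact gradients. Fix an integer $m\ge1$, let $n=30m\le d$, and let $\eta>0$. We regard $a\in\{\eta,2\eta,\dots,n\eta\}^n$ as a point of $\mathbb R^d$ by appending zeros. With $x^{(i)}$ denoting the $i$th coordinate, define

$$F_a(x)=\max_{y\in\mathbb R^n,\ \|y\|_1\le1}\Big\{\sum_{i=1}^ny_i(x^{(i)}-a_i)-\frac\eta2\|y\|^2\Big\}.$$

**Lemma 7.**

*(i) The function $F_a$ is convex and $1$-Lipschitz, and $F_a(a)=0$. Moreover, $D_{F_a}(y,x)\le2\eta^{-\nu}\|y-x\|^{1+\nu}$ and $|F_a-F_{a'}|\le n\eta$ everywhere.*

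*(ii) Let $a$ be uniform. If a randomized algorithm queries the value and gradient of $F_a$ at $m$ successive points, then each query $x$ satisfies $\mathbb EF_a(x)\ge n\eta/24$.*

*Proof.* (i) The function is a maximum of affine functions. Its gradient is the unique maximizer, which is the projection of $((x^{(i)}-a_i)/\eta)_{i\le n}$ onto the unit $\ell_1$ ball. Hence $\|\nabla F_a\|\le1$ and

$$\|\nabla F_a(y)-\nabla F_a(x)\|\le\min\{2,\|y-x\|/\eta\}\le2(\|y-x\|/\eta)^\nu .$$

This gives the divergence bound. The definition gives $F_a(a)=0$ and $|F_a-F_{a'}|\le\|a-a'\|_\infty$.

(ii) Let $\phi=\max_{i\le n}|x^{(i)}-a_i|$. Taking $y$ to be a signed basis vector shows that $F_a(x)\ge\phi-\eta/2$.

The projection onto the $\ell_1$ ball satisfies $|y_i|=(|x^{(i)}-a_i|-\kappa)_+/\eta$ for some $\kappa\ge0$. Since $|y_i|\le1$, we have $\kappa\ge\phi-\eta$. The maximizer is thus supported on

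$$I=\{i:\ |x^{(i)}-a_i|>\phi-\eta\}.$$

Consequently, $x$, $I$, and $(a_i)_{i\in I}$ determine the answer to the query.

Fix the algorithm's random seed. We simulate its queries by *tests* of the form "is $a_i=j\eta$?", never testing a pair whose answer is known. A coordinate is *closed*, and its value is revealed, after a successful test or after $n/2$ failed tests. Otherwise it is *open*. Given the history, the open coordinates are independent, and each is uniform on at least $n/2+1$ remaining values. Every test therefore succeeds with conditional probability between $1/n$ and $2/n$.

To answer a query $x$, examine the pairs $(i,j)$ in nonincreasing order of the score $|x^{(i)}-j\eta|$, testing when necessary.

- The first stage ends at the first pair with $a_i=j\eta$. Its score is $\phi$. This stage has at most one successful test.
- The second stage examines the remaining pairs with score in $(\phi-\eta,\phi]$. There are at most two per coordinate, so this stage has at most $2n\cdot2/n=4$ successes in expectation.

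After both stages, $I$ and $(a_i)_{i\in I}$ are known.

Over $m$ queries, the expected number of successes is at most $5m$. The expected number of tests is then at most $5mn$. The expected number of closed coordinates is at most $5m+5mn/(n/2)=n/2$. By Markov's inequality, when any given query is chosen, some coordinate $i$ is open with probability at least $1/2$.

Among the remaining values of an open coordinate, the $l$th closest to $x^{(i)}$ is at distance at least $(l-1)\eta/2$. Averaging over at least $n/2+1$ values gives a conditional expectation of at least $n\eta/8$ for $|x^{(i)}-a_i|$. Since $n\ge30$,

$$\mathbb EF_a(x)\ge\frac{n\eta}{16}-\frac\eta2\ge\frac{n\eta}{24}.\qquad∎$$

### B. Proof of Theorem 1

Write $R=\mathbb E\,\mathrm{Reg}_T^{\mathrm d}$ and $w=V/T$. Let $v_t=\sup_{\mathcal B}|f_t-f_{t-1}|$ for $t\ge2$. Set $f_0=f_1$ and $v_1=GD$, so that $\sum_tv_t\le2V$. Since $R\le GDT$, we may assume that $KV<GDT$. In particular, $K<T$.

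*Choice of an expert.* Let $1/\tau$ be the smallest power of two that is at least $\max\{8,13K\}$. Then $\tau$ is on the grid, and

$$1/\tau\le8+26K,\qquad 20L\tau^2\le L/(8K^2). \tag{3}$$

By (2), $L/K^2$ equals either $KV/(D^2T)$ or $\lambda$. The first is below $G/D$. For the second, $\mathcal X$ contains a segment of length $\ell\ge D/2$. Comparing the costs at its ends and midpoint gives $\lambda\ell^2/8\le G\ell/2$, so $\lambda\le8G/D$.

In both cases $20L\tau^2\le G/D$. Let $\mu$ be the smallest grid value with

$$\mu\ge20L\tau^2. \tag{4}$$

Fix the expert $i$ with parameters $(\tau,\mu)$ and drop its index. Put $q=1-\tau$ and $\Delta_t=g_t-g_{t-1}$, and define

$$\psi_t=\max_{0\le s\le\tau D}\Big\{s\|\Delta_t\|-\frac{\mu s^2}{\tau^2}\Big\}\ge0.$$

*One round.* Fix $u\in\mathcal X$. Apply Lemma 4 to $z_t$ and $\hat z_{t+1}$ with $h=\mu\|\cdot\|^2$. Its last two terms are at most $\psi_t$, as seen by taking $s=\tau\|z_t-\hat z_{t+1}\|$. Also, $\|y-c_t\|^2$ differs from $q\|y-\hat z_t\|^2+\tau\|y-x_{t-1}\|^2$ by a quantity independent of $y$. Hence

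$$\tau\langle g_t,z_t-u\rangle\le q\mu\|u-\hat z_t\|^2-\mu\|u-\hat z_{t+1}\|^2+\tau\mu\|u-x_{t-1}\|^2-\tau\mu\|z_t-x_{t-1}\|^2+\psi_t. \tag{5}$$

We claim that

$$\varepsilon_t^2/A\le\tau\mu\|z_t-x_{t-1}\|^2+\psi_t. \tag{6}$$

Note that $\varepsilon_t^2\le\tau^2\|\Delta_t\|^2\|z_t-x_{t-1}\|^2$. If $\mu D^2\ge A/4$, then $\mu A\ge4G^2\tau\ge\tau\|\Delta_t\|^2$, and the first term on the right of (6) suffices. Otherwise, take $s=2\tau^2D^2\|\Delta_t\|/A\le\tau^{3/2}D$ in the definition of $\psi_t$. This gives

$$\psi_t\ge\frac{\tau^2D^2\|\Delta_t\|^2}{A}\Big(2-\frac{4\mu D^2}{A}\Big)\ge\frac{\varepsilon_t^2}{A},$$

which proves (6). Combining Lemma 5, (5), and (6), we obtain

$$\begin{aligned}\langle g_t,x_t-qx_{t-1}-\tau u\rangle+\mu\|u-\hat z_{t+1}\|^2\le{}&q\mu\|u-\hat z_t\|^2+\tau\mu\|u-x_{t-1}\|^2+2\psi_t\\&+D_r(\mathbf e_i,\hat p_t)-D_r(\mathbf e_i,\hat p_{t+1}).\end{aligned} \tag{7}$$

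*Cancellation.* Let $L_\beta$ be the first summand of $L$ in (2). For $s\ge0$,

$$\beta s^{1+\nu}=(L_\beta s^2)^{\frac{1+\nu}2}w^{\frac{1-\nu}2}\le Ls^2+w.$$

Let $t\ge2$ and $0\le s\le\tau D\le D/8$. Lemma 6, applied with $4s$, gives

$$s\|\nabla f_t(x_t)-\nabla f_{t-1}(x_{t-1})\|\le\tfrac14\big(D_{f_t}(x_{t-1},x_t)+v_t\big)+10Ls^2+\tfrac58w.$$

For the noise, we have

$$s\|\xi_t-\xi_{t-1}\|\le10Ls^2+\frac{\|\xi_t-\xi_{t-1}\|^2}{40L},\qquad \mathbb E\|\xi_t-\xi_{t-1}\|^2\le2\sigma^2\le2Lw.$$

By (4), the quadratic term in $\psi_t$ absorbs both terms $10Ls^2$. Maximizing over $s$ and then taking expectations yields

$$2\,\mathbb E\psi_t\le\tfrac12\mathbb ED_{f_t}(x_{t-1},x_t)+v_t+2w. \tag{8}$$

This also holds for $t=1$, because $2\psi_1\le2\tau DG\le v_1$.

For deterministic $u$, we may replace $g_t$ by $\nabla f_t(x_t)$ in the expectation of the left side of (7). By convexity and the definition of $v_t$,

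$$\begin{aligned}\langle\nabla f_t(x_t),x_t-qx_{t-1}-\tau u\rangle\ge{}&f_t(x_t)-f_t(u)-q\big(f_{t-1}(x_{t-1})-f_{t-1}(u)\big)\\&-2v_t+qD_{f_t}(x_{t-1},x_t).\end{aligned} \tag{9}$$

Since $q\ge1/2$, the divergence in (9) cancels the one in (8). Define

$$E_t(u)=\mathbb E\big[f_t(x_t)-f_t(u)+\mu\|u-\hat z_{t+1}\|^2\big],\qquad Q_t=\mathbb ED_r(\mathbf e_i,\hat p_t)\ge0.$$

Then (7)–(9) give

$$E_t(u)\le qE_{t-1}(u)+\tau\mu\,\mathbb E\|u-x_{t-1}\|^2+\gamma_t,\qquad \gamma_t=3v_t+2w+Q_t-Q_{t+1}. \tag{10}$$

*Telescoping.* Every partial sum $\gamma_1+\dots+\gamma_k$ with $k\le T$ is at most $8V+Q_1$. We also have $E_0(u)\le GD+\mu D^2\le2V$. Using $4\sqrt\tau\ln N\le1+4\tau\ln^2N$,

$$Q_1\le A\ln N+\max_jA_j\le3V+4\tau GD\ln^2N.$$

Let $h_t=\mathbb Ef_t(x_t)-f_t(x_t^*)$, so that $0\le h_t\le E_t(x_t^*)$. Unrolling (10) with $u=x_t^*$ gives

$$h_t\le2Vq^t+\sum_{s=1}^tq^{t-s}\big(\gamma_s+\tau\mu\,\mathbb E\|x_t^*-x_{s-1}\|^2\big).$$

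Sum over $t$ and group the terms by $l=t-s$. Since $\sum_lq^l\le1/\tau$,

$$R\le\frac{13V}\tau+4GD\ln^2N+S,\qquad S=\tau\mu\sum_{l=0}^{T-1}q^l\sum_{s=1}^{T-l}\mathbb E\|x_{s+l}^*-x_{s-1}\|^2. \tag{11}$$

*The distance term.* We always have $S\le\mu D^2T$. If $\mu$ is the lowest grid value, then $S\le GD\le V$. Otherwise, the minimality of $\mu$ and (3) give $\mu\le L/(4K^2)$. If $L/K^2=KV/(D^2T)$, it follows that $S\le KV/4\le V/\tau$.

In the remaining case, $\mu\le\lambda/4$. Strong convexity gives

$$\frac\lambda2\,\mathbb E\|x_{s+l}^*-x_{s-1}\|^2\le\mathbb Ef_{s+l}(x_{s-1})-f_{s+l}(x_{s+l}^*)\le h_{s-1}+2\sum_{k=s}^{s+l}v_k.$$

Because $h_0\le GD\le V$, the sum of the right side over $s$ is at most $R+V+4(l+1)V$. Using $\sum_l(l+1)q^l\le1/\tau^2$, we get

$$S\le\frac{2\mu}\lambda\Big(R+V+\frac{4V}\tau\Big)\le\frac R2+\frac V2+\frac{2V}\tau.$$

The last expression bounds $S$ in all three cases. Substituting it into (11) and using (3),

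$$R\le\frac{30V}\tau+V+8GD\ln^2N\le(241+780K)V+8GD\ln^2N.\qquad∎$$

### C. Proof of Theorem 2

Let $w=V/T$, and let $L_\beta$ and $L_\sigma$ be the two summands of $L$. Define $K_\beta$ and $K_\sigma$ by (2), with $L$ replaced by the corresponding summand. Both are at most $K$, and $K\le\sqrt2\max\{K_\beta,K_\sigma\}$.

We give three random cost sequences, each drawn before play. A lower bound on the average regret implies the same bound for some fixed sequence. We will use two consequences of Assumption 3:

$$\lambda D\le G/6,\qquad \tfrac\lambda2\|y-x\|^2\le\tfrac\beta6\|y-x\|^{1+\nu}\quad\text{for }x,y\in2\mathcal B. \tag{12}$$

*A bound of order $V$.* Use exact gradients and the costs

$$f(x)=\tfrac\lambda2\|x\|^2+\tfrac G2\,\omega x^{(1)}.$$

Draw a fresh uniform sign $\omega$ in each of the first $\lfloor V/(GD)\rfloor$ rounds, and keep the last sign afterward. Assumptions 1 and 2 hold by (12). Each change adds at most $GD/2$ to the variation, so $V_T\le V$.

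In a round with a fresh sign, the expected cost is nonnegative. The minimum is at most $\lambda D^2/8-GD/4\le-GD/8$. The expected regret is thus at least $V/16$.

*A bound of order $K_\beta V$.* Suppose $K_\beta\ge810$. Set

$$m=\lfloor K_\beta/810\rfloor,\qquad n=30m\le K_\beta/27,\qquad \eta=(w/\beta)^{1/(1+\nu)}.$$

Since $L_\beta=w/\eta^2$, the definition of $K_\beta$ gives

$$K_\beta^3\eta^2\le D^2,\qquad K_\beta^2\lambda\eta^2\le w. \tag{13}$$

Divide the rounds into blocks of length $m$, the last possibly shorter. In each block, draw an independent uniform $a$ and use exact gradients of

$$f(x)=\tfrac\lambda2\|x\|^2+\alpha F_a(x),\qquad \alpha=\frac{w}{30\eta}=\frac{\beta\eta^\nu}{30}.$$

By Lemma 7(i) and (12), the divergence of $f$ is at most $(\beta/6+\beta/15)\|y-x\|^{1+\nu}$. Since $\eta\le D$, its gradient on $\mathcal B$ has norm at most $G/12+G/30$. Thus Assumptions 1 and 2 hold. There are at most $T/m$ changes, each of size at most $\alpha n\eta=mw$, so $V_T\le V$.

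By (13), $\|a\|^2\le n^3\eta^2\le D^2/4$, so $a$ is feasible. Its cost satisfies

$$f(a)\le\tfrac12\lambda n^3\eta^2\le15\Big(\frac n{K_\beta}\Big)^2mw\le\frac{mw}{48}.$$

Earlier blocks carry no information about the current $a$. Lemma 7(ii) therefore shows that each decision has expected cost at least $\alpha n\eta/24=mw/24$. The expected regret is at least

$$\frac{Tmw}{48}=\frac{mV}{48}\ge\frac{K_\beta V}{77760}.$$

*A bound of order $K_\sigma V$.* This is a two-point testing argument as in [2], with the dependence on all parameters retained. Suppose $K_\sigma\ge1$. By definition,

$$K_\sigma^3w^2\le\sigma^2D^2,\qquad K_\sigma^2\lambda w\le\sigma^2.$$

Set $\theta=K_\sigma w/200$, $\rho=\min\{D/2,\sqrt{\theta/\lambda}\}$, and $b=\theta/\rho$. Then

$$K_\sigma b^2=\max\Big\{\frac{K_\sigma^3w^2}{10^4D^2},\ \frac{K_\sigma^2\lambda w}{200}\Big\}\le\frac{\sigma^2}{200}. \tag{14}$$

Let $\varphi(s)=s$ if $\rho=D/2$, and $\varphi(s)=\sin s$ otherwise. Use blocks of length $\lceil K_\sigma\rceil$, with an independent uniform sign $\omega$ in each block. The cost and feedback are

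$$f(x)=\lambda\|x\|^2+\omega\theta\,\varphi(x^{(1)}/\rho),\qquad g_t=2\lambda x_t+\sigma\zeta_t\,\varphi'(x_t^{(1)}/\rho)\,\mathbf e_1.$$

Given $\omega$, the variables $\zeta_t\in\{-1,1\}$ are independent with mean $\omega b/\sigma$.

In the sine case, $\theta/\rho^2=\lambda$. Hence in both cases the eigenvalues of the Hessian lie in $[\lambda,3\lambda]$, and (12) gives Assumption 2. The feedback is unbiased, has variance at most $\sigma^2$, and has norm at most $\lambda D+\sigma\le G$. This gives Assumption 1. Since $|\varphi(x^{(1)}/\rho)|\le1$ on $\mathcal B$, we have $V_T\le2\theta T/K_\sigma\le V$.

Each decision depends on at most $K_\sigma$ of the variables $\zeta_t$ from its own block. Each has relative entropy at most $b^2/\sigma^2$ with respect to a uniform sign. By Pinsker's inequality, the triangle inequality, and (14), the laws of the decision under $\omega=1$ and $\omega=-1$ differ in total variation by at most

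$$\sqrt{2K_\sigma}\,b/\sigma\le1/10.$$

The expected cost in each round is therefore at least $-\theta/10$. The feasible point $-\omega\rho\,\mathbf e_1/2$ has cost at most $\theta/4-\theta\sin(1/2)\le-\theta/5$. The expected regret is thus at least $T\theta/10=K_\sigma V/2000$.

If $K_\beta<810$ or $K_\sigma<1$, the first construction already gives the corresponding bound up to an absolute constant. Taking the largest of the three bounds proves the theorem. ∎
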